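\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\O}{\mathcal{O}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\divO}{\operatorname{div}_{\partial\O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Shape Derivative for Heat Conduction with Contact Resistance:\\ A Short Proof by Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider heat conduction in a composite whose two materials are separated by a thermal contact resistance. Azaiez, Doubova, Ervedoza, Jelassi and Mint Brahim computed the derivative, with respect to the interface, of a functional measuring the distance to thermal equilibrium. We give a short proof of their theorem under the same hypotheses. The unperturbed temperature is extended across the interface and used as an approximate solution in the perturbed geometry. The formula is then read off from its defect in the interface conditions, and one energy estimate controls the remainder. The equation is never transported to a fixed domain, and the temperature is never differentiated with respect to the shape.
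\end{abstract}

\section{Introduction}

Materials used for latent heat storage tend to conduct heat poorly, and a common remedy is to embed highly conductive inclusions in them. The contact between the two materials is imperfect, so the temperature jumps across the interface by an amount proportional to the heat flux. To decide where an inclusion should be placed, Azaiez, Doubova, Ervedoza, Jelassi and Mint Brahim \cite{ADEJM} computed the shape gradient of a quadratic functional for this model and used it in a descent algorithm. The steady-state problem had been treated by Allaire, Bogosel and Godoy \cite{ABG}.

\medskip
The proof in \cite{ADEJM}, which is the only one we know for this theorem, follows the classical scheme of \cite{HP}. The equation is transported to a fixed domain, the implicit function theorem provides a material derivative, and the transmission problem for that derivative is derived and tested against the adjoint state. A long computation then removes the derivatives and the tangential part of the deformation field. The general methods of Ito, Kunisch and Peichl \cite{IKP} and of Laurain and Sturm \cite{LS} avoid the material derivative; see \cite{LLN} for a comparison of Lagrangian methods and for parabolic examples. These methods still transport the equation and differentiate its coefficients. They produce a volume integral, which must then be reduced to the interface.

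\medskip
In this article we leave each equation on its own domain. We extend the unperturbed state and adjoint state across the interface and measure by how much they fail to solve the perturbed problems. Only one of these residuals matters at first order, namely the defect of the state in the interface conditions. Its Taylor expansion gives the terms of the formula of \cite{ADEJM} directly. There are no transported coefficients or Jacobians to expand, no linearized problem to solve and no volume expression to reduce. The tangential part of the deformation drops out at once, because the defect vanishes along the unperturbed interface. The one tool we use that is absent from \cite{ADEJM} is the Sobolev extension theorem.

\medskip
The ingredients have well-known antecedents. Comparing solutions on nearby domains by Green's formula goes back to Hadamard \cite{Had}, and freezing the state and the adjoint state is the principle of C\'ea's formal method \cite{Cea}. Taylor expansion of the transmission conditions is the field expansion method. It is used formally in \cite{AKLZ} and, for the heat equation with perfect contact, in \cite{DK}; both works turn to layer potentials for the justification. Correcting a functional by a residual weighted with an approximate adjoint state is a standard device of numerical analysis, see Pierce and Giles \cite{PG}. Shape calculus without domain transformations has also been developed for unfitted finite elements \cite{Ber}. Our contribution is to combine the extension with the residual correction into a complete proof of the theorem of \cite{ADEJM}.

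\medskip
Section \ref{sec:setting} describes the model and the regularity of its solutions. Section \ref{sec:main} states the theorem, Section \ref{sec:ball} specializes it to a ball, and Section \ref{sec:proof} contains the proof.

\section{Mathematical setting and results}

\subsection{Statement of the problem}\label{sec:setting}

Let $\Omega=(0,1)^2$, $\Gamma_0=(0,1)\times\{0\}$ and $\Gamma_n=\partial\Omega\setminus\Gamma_0$. Fix constants $\kappa>1$ and $R,T,U_M>0$. For a smooth open set $\O\Subset\Omega$, put $\S=\Omega\setminus\overline\O$ and $\Sigma=(0,T)\times\partial\O$. The unit normal $n$ points out of $\S$, hence into $\O$.

We work with pairs $p=(p_\S,p_\O)$, which have one component for each phase, and we write
\[
 k=(1,\kappa),\qquad [p]=p_\O-p_\S .
\]
Products and derivatives of pairs are taken componentwise, and a scalar is identified with a pair of equal components. The temperature $u=(u_\S,u_\O)$ solves
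\begin{equation}\label{state}
\left\{
\begin{array}{ll}
 \partial_t u-k\Delta u=0 & \text{in each phase, for } 0<t<T,\\[1mm]
 k\,\partial_n u=[u]/R & \text{on }\Sigma,\\[1mm]
 \partial_n u_\S=0 & \text{on }(0,T)\times\Gamma_n,\\[1mm]
 u_\S=U_M & \text{on }(0,T)\times\Gamma_0,\\[1mm]
 u(0,\cdot)=0. &
\end{array}\right.
\end{equation}
Thus the second line stands for $\partial_nu_\S=\kappa\,\partial_nu_\O=(u_\O-u_\S)/R$. The functional to be differentiated is
\[
 J(\O)=\int_0^T\!\!\int_\S (u_\S-U_M)^2\,dx\,dt .
\]

For the variational formulation, we identify $L^2(\S)\times L^2(\O)$ with $L^2(\Omega)$ and set
\begin{gather*}
 V=\{z\in H^1(\S)\times H^1(\O):\ z_\S=0\text{ on }\Gamma_0\},\qquad
 W=L^2(0,T;V)\cap H^1(0,T;V'),\\
 \langle p,z\rangle=\int_0^T\!\!\int_\S p_\S\cdot z_\S+\int_0^T\!\!\int_\O p_\O\cdot z_\O,\qquad
 \A(p,z)=\langle k\nabla p,\nabla z\rangle+\frac1R\int_\Sigma[p][z].
\end{gather*}
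We write $\|z\|^2=\langle z,z\rangle$, and use the same brackets for the duality between $L^2(0,T;V')$ and $L^2(0,T;V)$. A \emph{solution with source $F$} is a pair $p\in W$ such that
\[
 \langle\partial_tp,z\rangle+\A(p,z)=\langle F,z\rangle\qquad\text{for all } z\in L^2(0,T;V).
\]
Problem \eqref{state} means that $v=u-U_M$ is a solution with source $0$ and $v(0)=-U_M$.

An element of $V$ with zero gradient and zero jump is constant in $\Omega$, hence zero. The usual compactness proof of Poincar\'e's inequality, together with the trace theorem, therefore gives
\begin{equation}\label{poincare}
 \|z\|+\|z_\S\|_{L^2(\Sigma)}+\|z_\O\|_{L^2(\Sigma)}\le C\,\A(z,z)^{1/2},\qquad z\in L^2(0,T;V).
\end{equation}

We use four textbook facts, none of which involves a varying domain.
\begin{itemize}
\item[(a)] The space $W$ embeds in $C([0,T];L^2(\Omega))$, and integration by parts in time is valid in $W$. For a source and an initial value in $L^2$ there is a unique solution. If the initial value is zero, the solution belongs to $H^1(0,T;L^2(\Omega))$ \cite[Chapter III]{Sho}.
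\item[(b)] Let $D$ be a smooth bounded open set and $m\ge0$ an integer. If $p\in H^1(D)$, $\Delta p\in H^m(D)$ and $\partial_np\in H^{m+1/2}(\partial D)$, then $p\in H^{m+2}(D)$, with norm controlled by these three norms \cite[Theorem 4.18]{McL}.
\item[(c)] Distributional solutions of the heat equation in an open set are smooth \cite[Section 4.4]{Hor}.
\item[(d)] A bounded Lipschitz open set $D$ has a linear extension operator $E_D$ that is bounded from $H^m(D)$ to $H^m(\R^2)$ for every integer $m\ge0$ \cite[Chapter VI, Theorem 5]{Ste}.
\end{itemize}

The theorem involves traces of second derivatives, so its statement already requires regularity near the interface. This regularity is classical and is also used in \cite{ADEJM}. We include a proof for completeness. A cut-off is needed because the initial and boundary values of $u$ disagree on $\{0\}\times\Gamma_0$.

\begin{lemma}\label{lem:reg}
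Let $\chi\in C_c^\infty(\Omega)$ be equal to $1$ near $\overline\O$.
\begin{itemize}
\item[(i)] If $p$ is a solution with source in $L^2$ and $p(0)=0$, then $\chi p\in L^2(0,T;H^2(\S)\times H^2(\O))$.
\item[(ii)] We have $\chi u_\S\in C^\infty([0,T]\times\overline\S)$ and $u_\O\in C^\infty([0,T]\times\overline\O)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (a), $\partial_tp\in L^2$. Hence each component of $\chi p$ has its Laplacian in $L^2$, and its normal derivative $[p]/(kR)$ is in $L^2(0,T;H^{1/2}(\partial\O))$. Apply (b) at almost every time. The corners of $\Omega$ play no role, since $\chi$ vanishes near $\partial\Omega$.

(ii) Solve \eqref{state} beyond time $T$ and set $u=0$ for $t<0$. Since $u(0)=0$, the function $u_\S$ solves the heat equation in $\R\times\S$, and it is smooth there by (c). So $p=\chi u$ is the solution with zero initial value and source $G=(-2\nabla\chi\cdot\nabla u_\S-u_\S\Delta\chi,\,0)$, which is smooth up to the boundary and vanishes for $t\le0$. By uniqueness, $p$ is the $j$-fold time primitive of the solution with zero initial value and source $\partial_t^jG$. Consequently the property
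\[
 \partial_t^jp\in L^2(0,T;H^m(\S)\times H^m(\O))\quad\text{for all } j\ge0
\]
holds for $m=1$. It passes from $m$ to $m+1$ by (b), because $k\Delta\partial_t^jp=\partial_t^{j+1}p-\partial_t^jG$ and $k\partial_n\partial_t^jp=[\partial_t^jp]/R$. Sobolev embedding completes the proof.
\end{proof}

\subsection{The shape derivative: main result}\label{sec:main}

Let $f:\Omega\to\R^2$ be a smooth vector field vanishing near $\partial\Omega$. Let $X_s$ be its flow, so that $\partial_sX_s=f\circ X_s$ and $X_0=\mathrm{Id}$, and put $\O_s=X_s(\O)$. Let $\tau$ be a smooth unit tangent field on $\partial\O$, with either orientation, and write $\partial_\tau=\tau\cdot\nabla$.

\begin{theorem}[{\cite[main theorem]{ADEJM}}]\label{thm}
Let $\O\Subset\Omega$ be a smooth open set and let $u$ solve \eqref{state}. Put $F=(u_\S-U_M,\,0)$, and let $g=(g_\S,g_\O)$ solve the adjoint problem
\begin{equation}\label{adjoint}
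\left\{
\begin{array}{ll}
 -\partial_t g-k\Delta g=F & \text{in each phase, for } 0<t<T,\\[1mm]
 k\,\partial_n g=[g]/R & \text{on }\Sigma,\\[1mm]
 \partial_n g_\S=0 & \text{on }(0,T)\times\Gamma_n,\\[1mm]
 g_\S=0 & \text{on }(0,T)\times\Gamma_0,\\[1mm]
 g(T,\cdot)=0. &
\end{array}\right.
\end{equation}
Then $s\mapsto J(\O_s)$ is differentiable at $0$, and
\begin{multline}\label{grad}
 \frac{d}{ds}J(\O_s)\Big|_{s=0}
 =\int_{\partial\O}f\cdot n\int_0^T\Big((u_\S-U_M)^2
 +2\,\frac{\kappa-1}{\kappa R^2}\,(g_\O-g_\S)(u_\O-u_\S)\\
 -2\,\tau\cdot\nabla a-2a\divO\tau
 +2\kappa\,(D^2u_\O\, n\cdot n)\,g_\O-2\,(D^2u_\S\, n\cdot n)\,g_\S\Big)\,dt\,d\sigma,
\end{multline}
where $a=g_\S\,\partial_\tau u_\S-\kappa\,g_\O\,\partial_\tau u_\O$ and $\divO$ is the tangential divergence.
\end{theorem}

Fact (a) and Lemma \ref{lem:reg}(i) apply to $g$ after reversing time, so the integrand in \eqref{grad} belongs to $L^2(\Sigma)$.

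\begin{remark}\label{rem:div}
The term $a\divO\tau$ is kept to match \cite{ADEJM}, but it vanishes for every shape. Indeed, for any extension of $\tau$,
\[
 \divO\tau=\operatorname{div}\tau-D\tau\,n\cdot n=D\tau\,\tau\cdot\tau=\tfrac12\,\partial_\tau|\tau|^2=0 .
\]
\end{remark}

\subsection{Shape derivative when $\O$ is a ball}\label{sec:ball}

This subsection is not needed for the proof. Define the curvature $H$ by $\partial_\tau\tau=Hn$. Differentiating $a=-[k\,g\,\partial_\tau u]$ along $\partial\O$ and using $k\partial_nu=[u]/R$, we get
\[
 -\partial_\tau a=[k\,\partial_\tau u\,\partial_\tau g]+[k\,g\,D^2u\,\tau\cdot\tau]+\frac HR[u][g].
\]
Since $k(D^2u\,\tau\cdot\tau+D^2u\,n\cdot n)=k\Delta u=\partial_tu$, the inner integrand of \eqref{grad} equals
\[
 (u_\S-U_M)^2+2\Big(\frac{\kappa-1}{\kappa R^2}+\frac HR\Big)[u][g]
 +2\,[k\,\partial_\tau u\,\partial_\tau g]+2\,[g\,\partial_tu].
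\]
For a ball, $H$ is the inverse of the radius, and we recover the expression used in the numerical experiments of \cite{ADEJM}.

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}

Fix $\chi$ as in Lemma \ref{lem:reg}. Throughout, $|s|$ is small; in particular $\chi=1$ near $\overline{\O_s}$. We write $\S_s$, $\Sigma_s$, $V_s$, $W_s$, $\langle\cdot,\cdot\rangle_s$, $\|\cdot\|_s$ and $\A_s$ for the objects of Section \ref{sec:setting} built on $\O_s$, and $u^s$ for the corresponding temperature. Inequality \eqref{poincare} holds for these objects with a constant independent of $s$, because composition with $X_s$ maps $V_s$ onto $V$ and changes each side by a bounded factor.

Let $d$ be the signed distance to $\partial\O$, positive in $\O$. In a neighborhood of $\partial\O$, set
\[
 n=\nabla d,\qquad h=f\cdot n,\qquad n_s=\frac{\nabla(d\circ X_{-s})}{|\nabla(d\circ X_{-s})|}.
\]
On $\partial\O_s$, the field $n_s$ is the unit normal pointing into $\O_s$.

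\bigskip\noindent
{\bf Step 1: Extending $u$ and $g$ across the interface.}

\medskip
At each time, replace $u_\O$ by $E_\O u_\O$ and $u_\S$ by $E_\S(\chi u_\S)+(1-\chi)u_\S$, the last term being zero on $\overline\O$. Do the same for $g$. Both components of each pair are now defined on all of $\Omega$. By (a) and Lemma \ref{lem:reg}, they satisfy
\[
 u\in C^\infty([0,T]\times\Omega),\quad u(0)=0,\qquad
 g\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2_{\rm loc}(\Omega)),\quad g(T)=0 .
\]
We keep the notation $v=u-U_M$ and $F=(v_\S,0)$. None of these functions depends on $s$.

Such a pair can be read in the perturbed geometry, by restricting its first component to $\S_s$ and its second to $\O_s$. Then $g\in W_s$. Also $v\in W_s$, since $\chi v$ is smooth in each phase and $(1-\chi)v$ is unaffected by the perturbation. Hence the error
\[
 e=u^s-u
\]
belongs to $W_s$, and $e(0)=0$.

\bigskip\noindent
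{\bf Step 2: The equations for $e$ and $g$ in the perturbed geometry.}

\medskip
Define the residuals, all of which are pairs,
\[
 r=\partial_tu-k\Delta u,\qquad q=-\partial_tg-k\Delta g-F,\qquad
 \rho_s(p)=k\,\nabla p\cdot n_s-\frac{[p]}R .
\]
By \eqref{state} and \eqref{adjoint}, each component of $r$ and $q$ vanishes in its own unperturbed phase, and $\rho_0(u)=\rho_0(g)=0$ on $\Sigma$. Note also that $\rho_s(v)=\rho_s(u)$.

Let $p$ be $v$ or $g$, and let $z\in L^2(0,T;V_s)$ vanish near $\partial\Omega$. Green's formula in $\S_s$ and $\O_s$ reads
\begin{equation}\label{green}
 \A_s(p,z)=-\langle k\Delta p,z\rangle_s-\int_{\Sigma_s}[\rho_s(p)\,z].
\end{equation}
It follows that, for every $z\in L^2(0,T;V_s)$,
\begin{align}
 \langle\partial_te,z\rangle_s+\A_s(e,z)&=\int_{\Sigma_s}[\rho_s(u)\,z]-\langle r,z\rangle_s,\label{eq-e}\\
 -\langle\partial_tg,z\rangle_s+\A_s(g,z)&=\langle F,z\rangle_s+\langle q,z\rangle_s-\int_{\Sigma_s}[\rho_s(g)\,z].\label{eq-g}
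\end{align}
To see this, split $z=\chi z+(1-\chi)z$. For $\chi z$, use \eqref{green} and the variational formulation for $u^s$. The part $(1-\chi)z$ vanishes near $\overline\O\cup\overline{\O_s}$. For this part the residual terms are zero, and the identities follow from the variational formulations for $u^s$, $u$ and $g$.

\bigskip\noindent
{\bf Step 3: The size of the residuals.}

\medskip
Only the points that change phase contribute to $\|r\|_s$ and $\|q\|_s$. They lie in a strip $\{|d|\le C|s|\}$, whose area is $O(|s|)$. In this strip $r=O(|s|)$, since $r$ is smooth and vanishes on $\Sigma$, while $q$ is a fixed square integrable function. Therefore
\begin{equation}\label{bulk}
 \|r\|_s=O(|s|^{3/2}),\qquad \|q\|_s=o(1).
\end{equation}

If $w\in L^2(0,T;H^1_{\rm loc}(\Omega))$, then $w\circ X_s\to w$ in $L^2(\Sigma)$. This is clear for smooth $w$, and it extends by density because the traces are bounded uniformly in $s$. Applying it to $g$ and $\nabla g$, we obtain
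\begin{equation}\label{trace-g}
 g\circ X_s\to g\quad\text{and}\quad\rho_s(g)\circ X_s\to\rho_0(g)=0\qquad\text{in }L^2(\Sigma).
\end{equation}

Finally, $\rho_s(u)$ is smooth in $(s,t,x)$ and $\rho_0(u)=0$ on $\Sigma$. So $f\cdot\nabla\rho_0(u)=h\,\partial_n\rho_0(u)$ on $\Sigma$, and Taylor's formula gives, uniformly on $\Sigma$,
\begin{equation}\label{taylor}
 \rho_s(u)\circ X_s=s\,\dot\rho+O(s^2),\qquad
 \dot\rho=h\,\partial_n\rho_0(u)+k\nabla u\cdot\partial_sn_s|_{s=0}.
\end{equation}
We have $\nabla(d\circ X_{-s})=n-s\nabla h+O(s^2)$, and normalizing gives $\partial_sn_s|_{s=0}=-(\partial_\tau h)\,\tau$. Moreover $\partial_nn=\frac12\nabla|\nabla d|^2=0$, and the interface conditions give $[\partial_nu]=(\frac1\kappa-1)[u]/R$. Thus
\begin{equation}\label{rhodot}
 \dot\rho=h\Big(k\,D^2u\,n\cdot n+\frac{\kappa-1}{\kappa R^2}\,[u]\Big)-k\,\partial_\tau u\,\partial_\tau h .
\end{equation}

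\bigskip\noindent
{\bf Step 4: Expanding $J(\O_s)$.}

\medskip
Take $z=e$ in \eqref{eq-e}. Since $e(0)=0$, we have $\langle\partial_te,e\rangle_s\ge0$. Then \eqref{poincare}, \eqref{bulk} and \eqref{taylor} give $\A_s(e,e)\le C|s|\,\A_s(e,e)^{1/2}$. Using \eqref{poincare} again,
\begin{equation}\label{energy}
 \|e\|_s+\|e_\S\|_{L^2(\Sigma_s)}+\|e_\O\|_{L^2(\Sigma_s)}=O(|s|).
\end{equation}

Next take $z=g$ in \eqref{eq-e} and $z=e$ in \eqref{eq-g}. The two left-hand sides are equal, because $\A_s$ is symmetric and $e(0)=g(T)=0$. Hence
\[
 \langle F,e\rangle_s=\int_{\Sigma_s}[\rho_s(u)\,g]
 -\langle r,g\rangle_s-\langle q,e\rangle_s+\int_{\Sigma_s}[\rho_s(g)\,e].
\]
The last three terms are $o(s)$ by \eqref{bulk}, \eqref{trace-g} and \eqref{energy}. In the first, parametrize $\partial\O_s$ by $X_s$. The ratio of the length elements tends uniformly to $1$, so \eqref{trace-g} and \eqref{taylor} yield
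\[
 \langle F,e\rangle_s=s\int_\Sigma[\dot\rho\,g]+o(s).
\]

The function $v_\S^2$ is independent of $s$ and smooth near the interface. By the transport formula, the derivative of $\int_0^T\!\int_{\S_s}v_\S^2$ at $s=0$ is therefore $\int_\Sigma h\,v_\S^2$. Expanding the square in $J(\O_s)$ and using \eqref{energy}, we find
\begin{equation}\label{expansion}
 J(\O_s)=\int_0^T\!\!\int_{\S_s}v_\S^2+2\langle F,e\rangle_s+\int_0^T\!\!\int_{\S_s}e_\S^2
 =J(\O)+s\int_\Sigma\big(h\,v_\S^2+2[\dot\rho\,g]\big)+o(s).
\end{equation}
This proves differentiability at $0$. By \eqref{rhodot} and the definition of $a$,
\[
 [\dot\rho\,g]=h\Big([k\,g\,D^2u\,n\cdot n]+\frac{\kappa-1}{\kappa R^2}\,[u][g]\Big)+a\,\partial_\tau h .
\]
Since $\partial\O$ is a finite union of closed curves, $\int_\Sigma a\,\partial_\tau h=-\int_\Sigma h\,\partial_\tau a$. In view of Remark \ref{rem:div}, the coefficient of $s$ in \eqref{expansion} is exactly the right-hand side of \eqref{grad}. \hfill$\blacksquare$

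\end{document}
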